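\documentclass[11pt,twoside]{article}
\usepackage[hmargin=0.8in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Observables in mean field reproducing kernel Hilbert spaces:\\
sharp conditions on the modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sd}{sd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
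\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}

\begin{document}
\maketitle

\begin{abstract}
The mean field theory of kernel methods requires the kernels to share a modulus of
continuity $\omega$ in the Kantorovich--Rubinstein distance. Functions in the resulting
reproducing kernel Hilbert spaces are known to have modulus $O(\sqrt\omega)$. We determine
how far this statement can be improved and how far it can be reversed. For every pair of
concave moduli, one for the observable and one for the kernel, we compute up to constants
the smallest and the largest norm that an observable requires under the best choice of
kernel. The only assumption on the compact state space is that it contains a bi-Lipschitz
arc. For H\"older kernels this identifies the union of all the Hilbert spaces exactly. For
Lipschitz kernels there are two distinct thresholds, a square Dini condition and a Dini
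condition, and both are sharp. For example, the standard deviation of $M$ particles requires
a norm of order $\sqrt{\log M}$, while other observables with the same modulus require
$\log M$.
\end{abstract}

\section{Introduction}

A system of many indistinguishable particles is usually described by the distribution of
the particles over their state space $X$. Observables of the system then become functions
on the space $\Pb(X)$ of probability measures. This passage is justified by a compactness
theorem: symmetric functions $f_M:X^M\to\R$ converge along a subsequence if they are
uniformly bounded and share a modulus of continuity $\eta$ with respect to the
Kantorovich--Rubinstein distance $\dkr$, see \cite[Theorem~2.1]{Card}.

Fiedler, Herty, Rom, Segala and Trimpe \cite{FHRST} extended this principle to kernel
methods, with the aim of learning observables from data. They showed that uniformly bounded
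kernels $k^{[M]}$ with a common modulus $\omega$ converge along a subsequence to a kernel
$k$ on $\Pb(X)$, and they related the reproducing kernel Hilbert space (RKHS) $H_k$ to the
spaces $H_M$ of the kernels $k^{[M]}$. Working with Lipschitz kernels, Fiedler, Herty and
Trimpe \cite{FHT} then proved that $H_k$ consists of the limits of norm-bounded sequences
$f_M\in H_M$, and obtained the convergence of support vector machines. Their approximation
result takes a bound on the norms, uniform in $M$, as a hypothesis. It is therefore
important to know for which observables such a bound is possible.

The known link between the two moduli is the estimate
\begin{equation}\label{eq.known}
 |f(\mu)-f(\nu)|\le \|f\|_k\sqrt{2\,\omega(\dkr(\mu,\nu))},\qquad f\in H_k,
\end{equation}
cf.\ \cite[Proposition~4.2]{FHRST} and its proof. As a concrete case, let $X=[0,1]$ and let
$f$ be the standard deviation. This observable has modulus $\sqrt t$, so \eqref{eq.known}
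does not prevent it from lying in the RKHS of a Lipschitz kernel. We will see that it lies
in no such space.

To treat the general question, let $N_\omega(f)$ be the infimum of $\|f\|_k$ over all
kernels with modulus $\omega$, and let $\eta_f$ be the least concave modulus of $f$. With
$D$ the diameter of $X$, and $\eta$ continued as a constant beyond $D$, put
\begin{equation}\label{eq.EQ}
 \Ec(\eta,\omega)=\int_0^D\frac{\eta(t)\eta'(t)}{\omega(t)}\dd t,\qquad
 \Qc(\eta,\omega)=\int_0^D\frac{\eta^*(t)\eta'(t)}{\omega(t)}\dd t,\qquad
 \eta^*(t)=\frac{\sqrt t}{2}\int_t^\infty\frac{\eta(s)}{s^{3/2}}\dd s .
\end{equation}
Our main result is that, if $X$ contains a bi-Lipschitz arc, then for all concave moduli
$\eta$ and $\omega$
\begin{equation}\label{eq.main}
 \inf_{f:\ \eta_f=\eta}N_\omega(f)^2\asymp\Ec(\eta,\omega),
 \qquad\qquad
 \sup_{f:\ \eta_f\le\eta}N_\omega(f)^2\asymp\Qc(\eta,\omega).
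\end{equation}
Here $f$ ranges over functions on $\Pb(X)$, infinite values are allowed, and the constants
depend only on $X$. The first relation is given by Theorem~\ref{thm.nec} and
Proposition~\ref{prop.radial}, and it is the optimal form of \eqref{eq.known}. The second
is given by Theorems~\ref{thm.suff} and~\ref{thm.lower}, and it is the optimal converse.
For $\omega(t)=t^\alpha$ with $0<\alpha<1$ the two integrals are comparable, and we obtain
an exact description of the observables that lie in some RKHS. For Lipschitz kernels they
are not comparable, and the modulus of an observable no longer decides the question.
Table~\ref{tab} displays these two cases.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 kernel modulus & some $f$ with $\eta_f=\eta$ lies in an RKHS
 & every $f$ with $\eta_f\le\eta$ lies in an RKHS\\ \hline
 general $\omega$ & $\Ec(\eta,\omega)<\infty$ & $\Qc(\eta,\omega)<\infty$\\
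 $t^\alpha$, $0<\alpha<1$ & $\int_0^D\eta(t)^2\,t^{-1-\alpha}\dd t<\infty$
 & $\int_0^D\eta(t)^2\,t^{-1-\alpha}\dd t<\infty$\\
 $t$ & $\int_0^D\eta(t)^2\,t^{-2}\dd t<\infty$ & $\int_0^D\eta(t)\,t^{-3/2}\dd t<\infty$
\end{tabular}
\caption{Necessary and sufficient conditions on $\Pb(X)$, for $X$ containing a bi-Lipschitz
arc. The kernel has the stated modulus and may depend on $f$.}\label{tab}
\end{table}

The closest earlier study is that of Fiedler \cite{Fie}, who proves \eqref{eq.known} for
H\"older and Lipschitz kernels on general metric spaces (Theorem~4.6 there). The converse
results in that work deduce regularity of a kernel from regularity of its whole RKHS.
Sch\"olpple and Steinwart \cite{SS} investigate when a single RKHS can contain an entire
function space. Our question is a different one, because the kernel may be adapted to the
individual function and only its regularity is constrained. To our knowledge, neither
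relation in \eqref{eq.main} has appeared before.

Several of our tools are classical. For power moduli, the finiteness of $\Ec$ is in the
spirit of bilinear real interpolation \cite{LP}; we give a direct argument that covers all
moduli and yields the best constant. The choice of scales follows the discretization
technique of Oskolkov \cite{Osk} and Janson \cite{Jan}, and the Lipschitz approximation is
McShane's formula \cite{McS}. The extremal observable is a lacunary series of Weierstrass
type. It is analyzed with a Riesz product, as in the proof of Sidon's theorem
\cite[Chapter~VI]{Zyg}, which here serves as a velocity field for the particles.

The article has the following structure. Section~\ref{sec.prelim} fixes the notation and
discretizes the integrals \eqref{eq.EQ}. Section~\ref{sec.nec} treats the modulus of RKHS
functions, and Section~\ref{sec.suff} constructs a kernel for a given observable. In
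Section~\ref{sec.lower} we show that this construction cannot be improved on $\Pb(X)$.
Section~\ref{sec.examples} works out examples, and Section~\ref{sec.conclusion} concludes.

\section{Preliminary discussion and notation}\label{sec.prelim}

Throughout, $X$ is a compact metric space of diameter $D>0$. The space $\Pb(X)$ of Borel
probability measures carries the distance $\dkr(\mu,\nu)=\sup\int\phi\dd(\mu-\nu)$, where
$\phi$ ranges over the $1$-Lipschitz functions. We write $\Pb_M(X)$ for the set of
empirical measures $\frac1M\sum_{i=1}^M\delta_{x_i}$, and identify symmetric functions on
$X^M$ with functions on $\Pb_M(X)$. Both $\Pb(X)$ and $\Pb_M(X)$ are compact and have
diameter $D$. Results that do not use their structure are stated for an arbitrary compact
metric space $(T,d)$ of diameter $D$.

A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that
vanishes exactly at $0$. A function $f$ on $T$ \emph{has modulus} $\eta$ if
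$|f(a)-f(b)|\le\eta(d(a,b))$ for all $a,b\in T$. Moduli denoted by $\eta$ are always taken
to be constant on $[D,\infty)$. A continuous nonconstant $f$ has a least modulus $\eta_f$,
and we put $\eta_f=0$ for constant $f$. On a geodesic space such as $\Pb(X)$, the function
$\eta_f$ is within a factor $2$ of the usual modulus of continuity, cf.\
\cite[Chapter~2, \S6]{DL}, so concavity is no real restriction.

We write $A\asymp B$ if the two quantities in $[0,\infty]$ agree up to constant factors.
We will use Hardy's inequality $\int_0^\infty(G(s)/s)^2\dd s\le4\|g\|_2^2$, where
$0\le g\in L^2(0,\infty)$ and $G(s)=\int_0^sg$, see \cite[Theorem~327]{HLP}. Together with
Cauchy--Schwarz it gives
\begin{equation}\label{eq.hardy}
 \int_0^\infty\!\!\int_0^\infty\frac{g(r)g(s)}{\max(r,s)}\dd r\dd s
 =2\int_0^\infty\frac{G(s)g(s)}{s}\dd s\le4\|g\|_2^2 .
\end{equation}

\subsection{Reproducing kernel Hilbert spaces}

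A \emph{kernel} is a real symmetric positive semidefinite function $k$ on $T\times T$. Its
RKHS is denoted by $(H_k,\|\cdot\|_k)$. We need two standard facts, see
\cite[Theorem~4.21]{SC} and \cite[Theorem~3.11]{PR}.
\begin{enumerate}
\item[(K1)] If $k(a,a')=\langle\Phi(a),\Phi(a')\rangle$ for a map $\Phi$ into a Hilbert
space, then every function $\langle z,\Phi(\cdot)\rangle$ lies in $H_k$ and has norm at
most $\|z\|$. In particular, restricting or pulling back a function together with its
kernel does not increase the norm.
\item[(K2)] A function $f$ lies in $H_k$ with $\|f\|_k\le B$ if and only if
$B^2k(a,a')-f(a)f(a')$ is a kernel.
\end{enumerate}

\begin{definition}
For a modulus $\omega$, let $\Kc_\omega(T)$ be the set of kernels on $T$ such that
\begin{equation}\label{eq.Kw}
 |k(a,a')-k(b,b')|\le\omega\big(d(a,b)+d(a',b')\big)\qquad\text{for all }a,a',b,b'\in T.
\end{equation}
For $f:T\to\R$ put $N_\omega(f)=\inf\{\|f\|_k : k\in\Kc_\omega(T),\ f\in H_k\}$, where
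$\inf\emptyset=\infty$.
\end{definition}

Adding a constant $\lambda>0$ to a kernel preserves \eqref{eq.Kw}, and (K1) gives
\begin{equation}\label{eq.const}
 \|f+c\|_{k+\lambda}^2\le\|f\|_k^2+c^2/\lambda,\qquad c\in\R .
\end{equation}
Hence $N_\omega(f+c)=N_\omega(f)$. In this notation, \cite[Assumption~3.1]{FHRST} reads as
follows.

\begin{assumption}\label{ass.seq}
The kernels $k^{[M]}$, $M\ge1$, belong to $\Kc_\omega(\Pb_M(X))$ and are uniformly bounded.
\end{assumption}

Under this assumption, \cite[Theorem~3.2]{FHRST} provides a continuous kernel $k$ on
$\Pb(X)$ such that $\sup_{\Pb_M(X)^2}|k^{[M]}-k|\to0$ along a subsequence. We write
$(H_M,\|\cdot\|_M)$ for the RKHS of $k^{[M]}$. The next statement is essentially contained
in \cite{FHRST,FHT}. It shows that $N_\omega$ also describes the particle level.

\begin{proposition}\label{prop.seq}
Let $f:\Pb(X)\to\R$ be continuous and $B\ge0$. Then $\|f\|_k\le B$ for some
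$k\in\Kc_\omega(\Pb(X))$ if and only if there are kernels satisfying
Assumption~\ref{ass.seq} and $f_M\in H_M$ with $\|f_M\|_M\le B$ and
$\sup_{\Pb_M(X)}|f_M-f|\to0$.
\end{proposition}
\begin{proof}
In one direction, restrict $f$ and $k$ to $\Pb_M(X)$. In the other, let $k$ be a limit
kernel. Every measure is a limit of measures in $\Pb_M(X)$ as $M\to\infty$. Therefore
\eqref{eq.Kw} and the positive semidefiniteness of
$B^2k^{[M]}(\mu,\nu)-f_M(\mu)f_M(\nu)$ pass to the limit, and (K2) applies.
\end{proof}

\subsection{Moduli of continuity and their discretization}\label{sec.scales}

We first recall how a function with a given modulus is approximated by Lipschitz functions.

\begin{lemma}\label{lem.mcshane}
Let $h:T\to\R$ have modulus $\omega$. For $t>0$ put
$h_t(a)=\min_{b\in T}\big[h(b)+\frac{\omega(t)}{t}d(a,b)\big]$. Then $h_t$ is
$\omega(t)/t$-Lipschitz, $0\le h-h_t\le\omega(t)$, and $h_s\ge h_t\ge\min h$ for $s\le t$.
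\end{lemma}
\begin{proof}
The Lipschitz bound is inherited by the minimum. The other claims hold because
$\omega(t)/t$ is nonincreasing and $\omega(r)\le\omega(t)(1+r/t)$ for all $r\ge0$.
\end{proof}

Given moduli $\eta$ and $\omega$, let $\eta^{-1}(y)=\min\{t:\eta(t)=y\}$ and
$\sigma(t)=\omega(t)/t$. The substitution $y=\eta(t)$ gives
\begin{equation}\label{eq.Einv}
 \Ec(\eta,\omega)=\int_0^{\eta(D)}\frac{y}{\omega(\eta^{-1}(y))}\dd y,
\end{equation}
so $\Ec$ is nondecreasing in $\eta$. For $n\in\N_0$ we define
\begin{equation}\label{eq.scales}
 y_n=16^{-n}\eta(D),\qquad t_n=\eta^{-1}(y_n),\qquad L_n=\frac{y_n}{t_n},\qquad
 b_n=\frac{y_n}{\sqrt{t_n}},\qquad\sigma_n=\sigma(t_n).
\end{equation}
By concavity $t_{n+1}\le t_n/16$, and the sequences $L_n$ and $\sigma_n$ are nondecreasing.
For $A\subseteq\N_0$ put
\[
 \Psi_A=\sum_{n\in A}b_n\one_{(0,1/\sigma_n)},\qquad
 Q(A)=\|\Psi_A\|_2^2=\sum_{m,n\in A}\frac{b_mb_n}{\max(\sigma_m,\sigma_n)} .
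\]
Finally, let $Q=Q(\N_0)$, and let $E=\sum_nb_n^2/\sigma_n=\sum_ny_n^2/\omega(t_n)$ be the
diagonal part of $Q$.

\begin{lemma}\label{lem.disc}
We have $\Ec(\eta,\omega)\asymp E$ and $\Qc(\eta,\omega)\asymp Q$ with absolute constants.
\end{lemma}
\begin{proof}
The integral of $\eta\eta'$ over $(t_{n+1},t_n)$ equals
$\frac{255}{512}y_n^2=\frac{255}{2}y_{n+1}^2$. As $\omega$ is nondecreasing, this gives
$E/3\le\Ec\le128E$.

Integration by parts shows that $\eta^*(t)=\eta(t)+\sqrt t\int_t^D\eta'(s)s^{-1/2}\dd s$.
Since $\sigma$ is nonincreasing, it follows that
\begin{equation}\label{eq.QGamma}
 \Qc=\Ec+\tfrac12\|\Gamma\|_2^2,\qquad\text{where}\quad
 \Gamma(r)=\int_0^D\one_{(0,1/\sigma(t))}(r)\,\frac{\eta'(t)}{\sqrt t}\dd t .
\end{equation}
Let $\Gamma_n$ be the contribution of $t\in(t_{n+1},t_n)$ to $\Gamma$. It vanishes on
$[1/\sigma_n,\infty)$. On $(0,1/\sigma_{n+1})$ it equals the constant
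$\beta_n=\int_{t_{n+1}}^{t_n}\eta'(t)t^{-1/2}\dd t$, and
$\frac{15}{16}b_n\le\beta_n\le15b_{n+1}$. With the disjoint intervals
$U_n=[1/\sigma_{n+1},1/\sigma_n)$ we obtain
\[
 \Gamma\le15\,\Psi_{\N_0}+\sum_n\Gamma_n\one_{U_n},\qquad
 \Psi_{\N_0}\le\tfrac{16}{15}\,\Gamma+\sum_nb_n\one_{U_n}.
\]
Here $\|b_n\one_{U_n}\|_2^2\le b_n^2/\sigma_n$, and Minkowski's inequality gives
\[
 \|\Gamma_n\|_2\le\int_{t_{n+1}}^{t_n}\frac{\eta'(t)}{\sqrt{\omega(t)}}\dd t
 \le\frac{15\,y_{n+1}}{\sqrt{\omega(t_{n+1})}} .
\]
Thus $\|\Gamma\|_2\le15\sqrt Q+15\sqrt E$ and
$\sqrt Q\le\frac{16}{15}\|\Gamma\|_2+\sqrt E$. Since $\Ec\asymp E\le Q$, the claim follows
from \eqref{eq.QGamma}.
\end{proof}

\section{The modulus of continuity of RKHS functions}\label{sec.nec}

Estimate \eqref{eq.known} uses only the lengths of the vectors $k(\cdot,a)-k(\cdot,b)$.
Condition \eqref{eq.Kw} also controls their inner products, which are dominated by the
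covariance $\min(s,t)$ of Brownian motion. The following lemma exploits such a domination.
It will be used again in Section~\ref{sec.lower}.

\begin{lemma}\label{lem.dom}
Let $f$ and $z_i$, $i\in I$, be vectors in a real Hilbert space, and let $w_i\ge0$ satisfy
$|\langle z_i,z_j\rangle|\le\min(w_i,w_j)$ for all $i,j\in I$.
\begin{enumerate}
\item There is a nonincreasing $g\ge0$ in $L^2(0,\infty)$ with $\|g\|_2\le\|f\|$ and
$|\langle f,z_i\rangle|\le\int_0^{w_i}g$ for all $i\in I$.
\item Suppose that $I\subseteq\N_0$ and $|\langle f,z_n\rangle|\ge a_n>0$, where
$a_n\le a_m/2$ for all $m<n$ in $I$. Then all $w_n$ are positive and
$\sum_{n\in I}a_n^2/w_n\le4\|f\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. After changing signs we may assume that $\langle f,z_i\rangle\ge0$. Let $\mathcal B$ be
the closed ball of radius $\|f\|$ in $L^2(0,\infty)$, and suppose first that $I$ is finite.
The set
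\[
 \mathcal C=\Big\{x\in\R^I:\ \text{there is }g\in\mathcal B\text{ with }
 x_i\le\textstyle\int_0^{w_i}g\text{ for all }i\Big\}
\]
is convex, and it is closed because $\mathcal B$ is weakly compact. A functional
$\beta\in\R^I$ is bounded above on $\mathcal C$ only if all $\beta_i\ge0$. In that case
\[
 \sum_i\beta_i\langle f,z_i\rangle
 \le\|f\|\Big(\sum_{i,j}\beta_i\beta_j\min(w_i,w_j)\Big)^{1/2}
 =\|f\|\,\Big\|\sum_i\beta_i\one_{(0,w_i)}\Big\|_2
 =\sup_{x\in\mathcal C}\sum_i\beta_ix_i .
\]
By the separation theorem, $(\langle f,z_i\rangle)_i\in\mathcal C$. For general $I$, each
constraint defines a weakly closed subset of $\mathcal B$, and we have just shown that
these sets have the finite intersection property. Hence some $g\in\mathcal B$ satisfies
all constraints. So does the decreasing rearrangement of $|g|$.

2. Let $G(s)=\int_0^sg$, so that $G(w_n)\ge a_n$. The intervals
$I_n=\{s:a_n/2<G(s)<a_n\}$ are disjoint, $I_n\subseteq(0,w_n)$, and $\int_{I_n}g=a_n/2$.
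By Cauchy--Schwarz, $a_n^2\le4w_n\int_{I_n}g^2$. Now divide by $w_n$ and sum.
\end{proof}

\begin{theorem}\label{thm.nec}
Let $k\in\Kc_\omega(T)$ and $f\in H_k$. There is a nonincreasing $g\ge0$ with
$\|g\|_2\le\|f\|_k$ such that
\begin{equation}\label{eq.sharp}
 |f(a)-f(b)|\le\sqrt2\int_0^{\omega(d(a,b))}g(s)\dd s\qquad\text{for all }a,b\in T.
\end{equation}
Consequently, every continuous $f:T\to\R$ satisfies
\begin{equation}\label{eq.nec}
 \Ec(\eta_f,\omega)\le4N_\omega(f)^2 .
\end{equation}
\end{theorem}

Applying Cauchy--Schwarz to \eqref{eq.sharp} returns \eqref{eq.known} with the same
constant. It also shows that $\eta_f(t)=o(\sqrt{\omega(t)})$ as $t\to0$, so no RKHS
function attains the order in \eqref{eq.known}.

\begin{proof}
For $a,b\in T$ put $z_{ab}=(k(\cdot,a)-k(\cdot,b))/\sqrt2$ and $w_{ab}=\omega(d(a,b))$.
Then
\[
 |\langle z_{ab},z_{a'b'}\rangle_k|
 \le\tfrac12|k(a',a)-k(a',b)|+\tfrac12|k(b',a)-k(b',b)|\le w_{ab},
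\]
and by symmetry the left side is also at most $w_{a'b'}$. Lemma~\ref{lem.dom} yields
\eqref{eq.sharp}.

Let $f$ be nonconstant and $F(s)=\sqrt2\int_0^sg$. This function is concave and
nondecreasing, so $\eta_f\le F\circ\omega$. Therefore
$\omega(\eta_f^{-1}(y))\ge F^{-1}(y)$ for $0<y\le\eta_f(D)$. From \eqref{eq.Einv} and
\eqref{eq.hardy} we get
\[
 \Ec(\eta_f,\omega)\le\int_0^{\sup F}\frac{y}{F^{-1}(y)}\dd y
 =\int_0^\infty\frac{F(s)F'(s)}{s}\dd s\le4\|g\|_2^2\le4\|f\|_k^2 .
\]
Taking the infimum over $k$ proves \eqref{eq.nec}.
\end{proof}

Next we show that no further restriction on $\eta_f$ exists.

\begin{proposition}\label{prop.radial}
Let $x_0,x_1\in X$ have distance $D$, and let $f(\mu)=\eta(\dkr(\mu,\delta_{x_0}))$ on
$\Pb(X)$. Then $\eta_f=\eta$, and $N_\omega(f)^2\asymp\Ec(\eta,\omega)$ for every $\omega$,
with absolute constants.
\end{proposition}
\begin{proof}
Subadditivity of $\eta$ gives $\eta_f\le\eta$. The measures
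$(1-s)\delta_{x_0}+s\delta_{x_1}$ have distance $sD$ from $\delta_{x_0}$, which gives
equality. In view of \eqref{eq.nec}, only the upper bound for $N_\omega(f)$ remains.

Let $\tau_n:[0,y_0]\to[0,1]$ be linear between consecutive nodes $y_m$, with
$\tau_n(y_m)=\delta_{mn}$ and $\tau_n(0)=0$. The functions $h_n=\tau_n\circ f$ satisfy
$\sum_nh_n\le1$ and $f=\sum_ny_nh_n$. The function $\tau_n\circ\eta$ vanishes on
$[0,t_{n+1}]$. Beyond $t_{n+1}$ the slope of $\eta$ is at most $y_{n+1}/t_{n+1}$, and
$\Lip(\tau_n)\le1/y_{n+1}$. Hence, with $t=\dkr(\mu,\nu)$,
\[
 \omega(t_{n+1})\,|h_n(\mu)-h_n(\nu)|\le\omega(t_{n+1})\min(1,t/t_{n+1})\le\omega(t).
\]
It follows that $k(\mu,\nu)=\frac12\sum_n\omega(t_{n+1})h_n(\mu)h_n(\nu)$ has modulus
$\omega/2$ in each argument, so $k\in\Kc_\omega(\Pb(X))$. By (K1),
$\|f\|_k^2\le2\sum_ny_n^2/\omega(t_{n+1})\le512E$, and Lemma~\ref{lem.disc} applies.
\end{proof}

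\begin{remark}
The constant $4$ in \eqref{eq.nec} is optimal. Let $\omega(t)=t$, and let
$u:T\to[0,\ell]$ be $1$-Lipschitz. The feature map
$\Phi(a)=2^{-1/2}\operatorname{sign}(u(a)-\cdot)\in L^2(0,\ell)$ generates the kernel
$\ell/2-|u(a)-u(a')|$, which lies in $\Kc_\omega(T)$. If $F$ is absolutely continuous with
$F'\in L^2(0,\ell)$, then $F\circ u$ and $\langle2^{-1/2}F',\Phi(\cdot)\rangle$ differ by a
constant. Thus
\begin{equation}\label{eq.brown}
 N_\omega(F\circ u)^2\le\frac12\int_0^\ell F'(s)^2\dd s .
\end{equation}
For the function of Proposition~\ref{prop.radial} with $\eta(t)=t^\beta$ on $[0,D]$ and
$\frac12<\beta\le1$, this gives $\Ec(\eta_f,\omega)\ge\frac2\beta N_\omega(f)^2$. Now let
$\beta\to\frac12$.
\end{remark}

\section{Kernels adapted to an observable}\label{sec.suff}

We turn to the converse direction, where nothing is known about the function except its
modulus. The kernel is built from a multiscale decomposition of the function, and the main
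point is the choice of the weights.

\begin{theorem}\label{thm.suff}
There is an absolute constant $C$ with the following property. If $f:T\to\R$ has modulus
$\eta$ and $\Qc(\eta,\omega)<\infty$, then there is $k\in\Kc_\omega(T)$ with
$0\le k\le\omega(D)$ and
\[
 \|f-\min f\|_k^2\le C\,\Qc(\eta,\omega).
\]
In particular, $N_\omega(f)^2\le C\,\Qc(\eta,\omega)$.
\end{theorem}
\begin{proof}
We use the notation \eqref{eq.scales}. By Lemma~\ref{lem.disc}, $Q$ is finite.

\textbf{Step 1.} We decompose $f$. Let $F_n=f_{t_n}$ be given by Lemma~\ref{lem.mcshane}
with the modulus $\eta$, and let $F_{-1}=\min f$. Then $F_n$ is $L_n$-Lipschitz,
$F_{n-1}\le F_n\le f$ and $f-F_{n-1}\le16y_n$. The functions
$h_n=(F_n-F_{n-1})/(16y_n)$ therefore satisfy
\begin{equation}\label{eq.decomp}
 0\le h_n\le1,\qquad\Lip(h_n)\le1/t_n,\qquad f-\min f=16\sum_{n\ge0}y_nh_n .
\end{equation}

\textbf{Step 2.} We choose the weights. Put
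\[
 p_n=b_n\sum_{m\ge0}\frac{b_m}{\max(\sigma_m,\sigma_n)},\qquad
 \tilde p_n=\sum_{m\le n}2^{m-n}p_m,\qquad w_n=\frac{y_n^2}{\tilde p_n}.
\]
Then $\sum_np_n=Q$ and $\sum_n\tilde p_n=2Q$. Fix $J\ge0$. For $n\le J$ we have
$\tilde p_n\ge p_n\ge b_n(b_0+\dots+b_J)/\sigma_J$. For $n\ge J$ we have
$\tilde p_n\ge2^{J-n}p_J\ge2^{J-n}y_J^2/\omega(t_J)$. These two bounds give
\begin{equation}\label{eq.weights}
 \sum_{n\le J}\frac{w_n}{t_n}=\sum_{n\le J}\frac{b_n^2}{\tilde p_n}\le\sigma_J,
 \qquad\quad
 \sum_{n\ge J}w_n\le\omega(t_J)\sum_{i\ge0}128^{-i}\le2\,\omega(t_J).
\end{equation}
If $t_{J+1}\le t<t_J$, it follows that
\begin{equation}\label{eq.wmod}
 \sum_{n\ge0}w_n\min(1,t/t_n)\le t\sigma_J+2\,\omega(t_{J+1})\le3\,\omega(t).
\end{equation}
For $t\ge t_0$ the left side is at most $2\,\omega(t_0)$, so the final bound holds for all
$t>0$.

\textbf{Step 3.} Define $k(a,a')=\frac13\sum_nw_nh_n(a)h_n(a')$. By \eqref{eq.weights}
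this is a kernel with $0\le k\le\omega(D)$. If $t=d(a,b)+d(a',b')$, then \eqref{eq.decomp}
gives $|h_n(a)h_n(a')-h_n(b)h_n(b')|\le\min(1,t/t_n)$. Hence $k\in\Kc_\omega(T)$ by
\eqref{eq.wmod}. Finally, (K1) with the feature map $(\sqrt{w_n/3}\,h_n)_n$ yields
\[
 \|f-\min f\|_k^2\le3\cdot16^2\sum_n\frac{y_n^2}{w_n}=1536\,Q ,
\]
and Lemma~\ref{lem.disc} completes the proof.
\end{proof}

\section{The lower bound in the mean field limit}\label{sec.lower}

So far we have $\frac14\Ec(\eta_f,\omega)\le N_\omega(f)^2\le C\Qc(\eta_f,\omega)$ on every
compact metric space, and the left bound is attained up to a constant on $\Pb(X)$. In this
section we show that the right bound is attained as well. The argument uses infinitely many
degrees of freedom in $\Pb(X)$, and it requires that particles can move along a curve.

\begin{assumption}\label{ass.arc}
There are Lipschitz maps $\gamma:[0,1]\to X$ and $\chi:X\to[0,1]$ with
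$\chi\circ\gamma=\mathrm{id}$.
\end{assumption}

By McShane's extension theorem, this holds if and only if $X$ contains a bi-Lipschitz image
of an interval. It covers every compact subset of $\R^d$ that contains a line segment, and
every compact connected Riemannian manifold of positive dimension. The push-forward maps
$\gamma_\#$ and $\chi_\#$ are Lipschitz for $\dkr$, with constants $\Lip(\gamma)$ and
$\Lip(\chi)$.

We begin with a random measure on $[0,1]$. Write $q_\mu:(0,1)\to[0,1]$ for the quantile
function of $\mu\in\Pb([0,1])$, and recall from \cite{Val} that
\begin{equation}\label{eq.quantile}
 \dkr(\mu,\nu)=\|q_\mu-q_\nu\|_{L^1(0,1)} .
\end{equation}
For $n\ge0$ let $r_n(s)$ be $-1$ or $1$ according as the $(n+1)$st binary digit of $s$ is
$0$ or $1$. Let $W_n=\{-1,1\}^n$ be the set of words of length $n$, and put
$\rho_n(s)=(r_0(s),\dots,r_{n-1}(s))\in W_n$. By \eqref{eq.quantile}, the functionals
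\[
 u_n(\mu)=\int_0^1q_\mu(s)r_n(s)\dd s
\]
are $1$-Lipschitz. Let $\xi_v$, $v\in\bigcup_{n\ge0}W_n$, be independent and uniformly
distributed on $[1,2]$, and set
\begin{equation}\label{eq.qxi}
 q^\xi(s)=\frac12+\sum_{n\ge0}8^{-n-1}\,\xi_{\rho_n(s)}\,r_n(s).
\end{equation}
Thus each cluster of particles splits into two halves at a random distance. We have
$|q^\xi-\frac12|\le\frac27$. If $s<s'$ and $n$ is the first index with
$r_n(s)\ne r_n(s')$, then $q^\xi(s')-q^\xi(s)\ge8^{-n-1}(2-\frac47)>0$. So $q^\xi$ is,
almost everywhere, the quantile function of a measure $\mu^\xi\in\Pb([0,1])$.

Fix positive integers $m_n$ and put $\Lambda_n=16^{n+1}\pi m_n$. Since the $r_n$ are
independent signs with mean zero, only the $n$th term of \eqref{eq.qxi} contributes to
$u_n(\mu^\xi)$. We obtain
\begin{equation}\label{eq.theta}
 \theta_n:=\Lambda_nu_n(\mu^\xi)=2\pi m_n\sum_{v\in W_n}\xi_v .
\end{equation}
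The angles $\theta_n$ are therefore independent and uniform modulo $2\pi$.

For a periodic Lipschitz function of one variable, Bessel's inequality shows that the
Fourier coefficients, multiplied by their frequencies, are square summable. For the angles
$\theta_n$ we obtain absolute summability.

\begin{proposition}\label{prop.riesz}
Every Lipschitz function $h:\Pb([0,1])\to\R$ satisfies
\[
 \sum_{n\ge0}\Lambda_n\big|\Ex[h(\mu^\xi)\cos\theta_n]\big|\le4\Lip(h).
\]
\end{proposition}
\begin{proof}
Fix $J\ge0$ and signs $\kappa_0,\dots,\kappa_J\in\{-1,1\}$. It suffices to prove that
\begin{equation}\label{eq.goal}
 \Big|\Ex\Big[h(\mu^\xi)\sum_{n\le J}\kappa_n\Lambda_n\cos\theta_n\Big]\Big|\le4\Lip(h).
\end{equation}
We condition on the variables $\xi_v$ with words longer than $J$. Then
$\tilde h(\xi)=h(\mu^\xi)$ is a Lipschitz function on a finite-dimensional cube. We will
write the sum in \eqref{eq.goal} as a divergence on this cube.

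\textbf{Step 1.} We define a vector field $V=(V_v)_v$. For $n\le J$ and $v\in W_n$ put
\[
 \zeta_v=\frac{\kappa_n}{2}\big[\sin\theta_n-\sin(\theta_n-2\pi m_n\xi_v)\big].
\]
This function depends only on the variables indexed by $W_n$. It satisfies $|\zeta_v|\le1$,
and it vanishes when $\xi_v\in\{1,2\}$. By \eqref{eq.theta} the second sine does not depend
on $\xi_v$, so $\partial\zeta_v/\partial\xi_v=\kappa_n\pi m_n\cos\theta_n$. Define
recursively
\[
 R_\emptyset=1,\qquad R_{(v,\pm1)}=(1\pm\zeta_v)R_v,\qquad
 V_v=8^{n+1}\zeta_vR_v\qquad(v\in W_n).
\]
Then $R_v\ge0$ and $\sum_{v\in W_n}R_v=2^n$. For $v\in W_n$, the product $R_v$ depends only
on variables with words shorter than $n$. Consequently
\begin{equation}\label{eq.div}
 \operatorname{div}V=\sum_{n\le J}8^{n+1}\kappa_n\pi m_n\cos\theta_n\sum_{v\in W_n}R_v
 =\frac12\sum_{n\le J}\kappa_n\Lambda_n\cos\theta_n .
\end{equation}

\textbf{Step 2.} We bound the speed of $V$ in the distance $\dkr$. The map
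$\xi\mapsto q^\xi$ is affine, and its derivative in the direction $V(\xi)$ is the function
\[
 s\mapsto\sum_{n\le J}\zeta_{\rho_n(s)}R_{\rho_n(s)}r_n(s)
 =\sum_{n\le J}\big(R_{\rho_{n+1}(s)}-R_{\rho_n(s)}\big)=R_{\rho_{J+1}(s)}-1 .
\]
The function $s\mapsto R_{\rho_{J+1}(s)}$ is nonnegative and has integral $1$, so this
derivative has $L^1$ norm at most $2$. By \eqref{eq.quantile} we have
$|V\cdot\nabla\tilde h|\le2\Lip(h)$ at every interior point where $\tilde h$ is
differentiable, hence almost everywhere.

\textbf{Step 3.} Each $V_v$ is smooth and vanishes on the faces $\xi_v=1$ and $\xi_v=2$.
Integration by parts therefore has no boundary terms and gives
$\int\tilde h\operatorname{div}V\dd\xi=-\int V\cdot\nabla\tilde h\dd\xi$. Together with
\eqref{eq.div} and Step~2, this proves \eqref{eq.goal}.
\end{proof}

We can now construct the extremal observable. Note that it does not depend on $\omega$.

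\begin{theorem}\label{thm.lower}
Under Assumption~\ref{ass.arc} there is $c_X>0$ with the following property. For every
modulus $\eta$ there is a function $f^\eta:\Pb(X)\to\R$ with modulus $\eta$ such that
\[
 N_\omega(f^\eta)^2\ge c_X\,\Qc(\eta,\omega)\qquad\text{for every modulus }\omega .
\]
\end{theorem}
\begin{proof}
We use the notation \eqref{eq.scales}, and put $K=32\pi D\Lip(\chi)$ and
$K'=2+\Lip(\gamma)/D$. Since $\chi$ is onto, $D\Lip(\chi)\ge1$ and thus $K\ge2$.

\textbf{Step 1.} We select the scales. Let $S$ consist of $0$ and all $n\ge1$ with
$\lfloor\log_2L_n\rfloor>\lfloor\log_2L_{n-1}\rfloor$. Given $n$, let $n'$ be the largest
element of $S$ with $n'\le n$. Then $L_n\le2L_{n'}$, so
$b_n=\sqrt{y_nL_n}\le\sqrt2\,4^{n'-n}b_{n'}$. Also $\sigma_n\ge\sigma_{n'}$. Summing the
geometric series gives $\Psi_{\N_0}\le2\Psi_S$, hence
\begin{equation}\label{eq.QS}
 Q\le4\,Q(S).
\end{equation}
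Now let $t>0$. The $y_n$ with $t_n\le t$ add up to at most $2\eta(t)$. The $L_n$ with
$n\in S$ and $t_n>t$ lie in distinct dyadic intervals and are at most $\eta(t)/t$, so they
add up to at most $4\eta(t)/t$. Therefore
\begin{equation}\label{eq.etamod}
 \sum_{n\in S}y_n\min(1,t/t_n)\le6\,\eta(t).
\end{equation}

\textbf{Step 2.} We define the observable. Choose $m_n=\lceil16^{-n}D/t_n\rceil$. Because
$t_n\le16^{-n}D$, we have
\begin{equation}\label{eq.Lambda}
 16\pi D/t_n\le\Lambda_n\le32\pi D/t_n .
\end{equation}
The functions $e_n(\mu)=\cos\big(\Lambda_nu_n(\chi_\#\mu)\big)$ thus satisfy
$|e_n(\mu)-e_n(\nu)|\le K\min(1,\dkr(\mu,\nu)/t_n)$. By \eqref{eq.etamod}, the function
\[
 f^\eta=\frac1{6K}\sum_{n\in S}y_ne_n
\]
has modulus $\eta$. We prove a slightly stronger statement than required, which will be
needed in Section~\ref{sec.sd}. Let $A\subseteq S$ be finite and nonempty,
$k\in\Kc_\omega(\Pb(X))$ and $f\in H_k$. We claim that
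\begin{equation}\label{eq.robust}
 \|f-f^\eta\|_\infty\le\min_{n\in A}\frac{y_n}{24K}
 \qquad\Longrightarrow\qquad Q(A)\le16K'(24K)^2\,\|f\|_k^2 .
\end{equation}
The theorem follows by taking $f=f^\eta$, letting $A$ increase to $S$, and using
\eqref{eq.QS} and Lemma~\ref{lem.disc}.

\textbf{Step 3.} We bound the norm of $f$ from below by certain weights of the kernel. Let
$\bmu=\gamma_\#\mu^\xi$, so that $e_n(\bmu)=\cos\theta_n$. The functional
$h\mapsto\Ex[h(\bmu)\cos\theta_n]$ is bounded on $H_k$. Let $z_n\in H_k$ represent it, and
put $w_n=\Ex|z_n(\bmu)|$. Then
\[
 |\langle z_m,z_n\rangle_k|=\big|\Ex[z_m(\bmu)\cos\theta_n]\big|\le w_m ,
\]
and by symmetry the left side is at most $\min(w_m,w_n)$. Since
$\Ex[\cos\theta_m\cos\theta_n]=\frac12\delta_{mn}$, the hypothesis of \eqref{eq.robust}
gives
\[
 \langle f,z_n\rangle_k\ge\frac{y_n}{12K}-\|f-f^\eta\|_\infty\ge\frac{y_n}{24K},
 \qquad n\in A .
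\]
The second part of Lemma~\ref{lem.dom} shows that $w_n>0$ for $n\in A$ and
\begin{equation}\label{eq.wlow}
 \sum_{n\in A}\frac{y_n^2}{w_n}\le4(24K)^2\,\|f\|_k^2 .
\end{equation}

\textbf{Step 4.} We bound the weights from above. Fix $J\ge0$ and $\nu\in\Pb(X)$. The
function $h=k(\cdot,\nu)$ has modulus $\omega$, and $z_n(\nu)=\Ex[h(\bmu)\cos\theta_n]$ by
the reproducing property. By Lemma~\ref{lem.mcshane}, $h_{t_J}$ is $\sigma_J$-Lipschitz and
$\|h-h_{t_J}\|_\infty\le\omega(t_J)$. We apply Proposition~\ref{prop.riesz} to
$h_{t_J}\circ\gamma_\#$ and use \eqref{eq.Lambda} and $\sum_{n\le J}1/t_n\le2/t_J$. This
yields
\[
 \sum_{n\le J}\frac{|z_n(\nu)|}{t_n}
 \le\frac{4\Lip(\gamma)\,\sigma_J}{16\pi D}+\omega(t_J)\sum_{n\le J}\frac1{t_n}
 \le K'\sigma_J .
\]
Integrating over $\nu$ with respect to the law of $\bmu$, we obtain
\begin{equation}\label{eq.wup}
 \sum_{n\le J}\frac{w_n}{t_n}\le K'\sigma_J\qquad\text{for all }J\ge0 .
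\end{equation}
In other words, every kernel in $\Kc_\omega(\Pb(X))$ obeys, up to a constant, the first
constraint in \eqref{eq.weights}.

\textbf{Step 5.} Starting at $0$, lay out consecutive intervals $I_n$ of length $w_n/t_n$,
for $n\in A$ in increasing order. By \eqref{eq.wup}, $I_n\subseteq[0,K'\sigma_n]$. Let $g$
equal $b_n/|I_n|$ on $I_n$ and vanish elsewhere. Then $\int_{I_n}g=b_n$ and
$\int_{I_n}g^2=y_n^2/w_n$. Hence \eqref{eq.hardy} gives
\[
 \frac{Q(A)}{K'}\le\int_0^\infty\!\!\int_0^\infty\frac{g(r)g(s)}{\max(r,s)}\dd r\dd s
 \le4\sum_{n\in A}\frac{y_n^2}{w_n}.
\]
Together with \eqref{eq.wlow}, this proves \eqref{eq.robust}.
\end{proof}

Both relations in \eqref{eq.main} are now established. In particular, we can say exactly
when the kernels admitted in \cite{FHRST} suffice for all observables with a given modulus.

\begin{corollary}\label{cor.pairs}
Under Assumption~\ref{ass.arc}, the following are equivalent for moduli $\eta$ and
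$\omega$.
\begin{enumerate}
\item $\Qc(\eta,\omega)<\infty$.
\item For every uniformly bounded sequence $f_M:\Pb_M(X)\to\R$ with common modulus $\eta$,
there are kernels satisfying Assumption~\ref{ass.seq} such that $f_M\in H_M$ and
$\sup_M\|f_M\|_M<\infty$.
\item Every $f:\Pb(X)\to\R$ with modulus $\eta$ lies in $H_k$ for some
$k\in\Kc_\omega(\Pb(X))$.
\end{enumerate}
\end{corollary}
\begin{proof}
To pass from 1 to 2, apply Theorem~\ref{thm.suff} on $T=\Pb_M(X)$ and then
\eqref{eq.const} with $\lambda=1$. To pass from 2 to 3, restrict $f$ to $\Pb_M(X)$ and use
Proposition~\ref{prop.seq}. Theorem~\ref{thm.lower} shows that 3 implies 1.
\end{proof}

We can also identify the kernel moduli for which \eqref{eq.nec} can be reversed. The answer
is a condition of Bari--Stechkin type \cite{BS}, which keeps $\omega$ away from linear
growth at all scales.

\begin{corollary}\label{cor.BS}
Under Assumption~\ref{ass.arc}, the following are equivalent for a modulus $\omega$.
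\begin{enumerate}
\item There is $C_\omega$ with $N_\omega(f)^2\le C_\omega\,\Ec(\eta_f,\omega)$ for all
continuous $f:\Pb(X)\to\R$.
\item There is $\lambda>1$ with $\omega(\lambda t)\le\frac\lambda2\omega(t)$ for all
$0<t\le D/\lambda$.
\end{enumerate}
Condition 2 implies the inequality in 1 on every compact metric space $T$ of diameter $D$.
\end{corollary}
\begin{proof}
Assume 2, and choose an integer $i$ with $16^i\ge\lambda$. For any $\eta$ we have
$\lambda t_{n+i}\le t_n$, so $\sigma_{n+i}\ge2\sigma_n$. With $x_n=b_n/\sqrt{\sigma_n}$
this gives
\[
 Q\le\sum_{m,n}x_mx_n\,2^{-\lfloor|m-n|/i\rfloor/2}
 \le\Big(\sum_{j\in\mathbb Z}2^{-\lfloor|j|/i\rfloor/2}\Big)E .
\]
Now 1 follows from Lemma~\ref{lem.disc} and Theorem~\ref{thm.suff}.

Conversely, assume 1, and suppose that the inequality in 2 fails for some $\lambda>1$ at
the point $t=\tau$. Then $\sigma(\tau)/2\le\sigma\le\sigma(\tau)$ on $[\tau,\lambda\tau]$.
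Take $\eta(t)=\min(t/\sqrt\tau,\sqrt t,\sqrt{\lambda\tau})$. On $[\tau,\lambda\tau]$ we
have $\eta^*(t)\ge\frac12\sqrt t\log(\lambda\tau/t)$, and direct integration gives
\[
 \Ec(\eta,\omega)\le\frac{1+\log\lambda}{\sigma(\tau)},\qquad
 \Qc(\eta,\omega)\ge\frac{(\log\lambda)^2}{8\,\sigma(\tau)} .
\]
Apply 1 to $f^\eta$, and recall that $\Ec$ is nondecreasing in $\eta$.
Theorem~\ref{thm.lower} yields $c_X(\log\lambda)^2\le8C_\omega(1+\log\lambda)$. Hence 2
holds for all sufficiently large $\lambda$.
\end{proof}

\section{Examples}\label{sec.examples}

We evaluate the criteria for the two most common classes of kernels, and then return to the
observable from the introduction.

\subsection{H\"older kernels}

Let $\omega(t)=t^\alpha$ with $0<\alpha\le1$. Writing
$t^{-\alpha}=\alpha\int_t^\infty s^{-1-\alpha}\dd s$, we find
\begin{equation}\label{eq.Epower}
 \Ec(\eta,\omega)=\frac\alpha2\int_0^\infty\frac{\eta(t)^2}{t^{1+\alpha}}\dd t .
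\end{equation}
For $\alpha<1$, condition 2 of Corollary~\ref{cor.BS} holds. Multiplying a kernel by a
positive constant does not change its RKHS as a set. Therefore, on every compact metric
space,
\[
 \bigcup_{k\ \alpha\text{-H\"older}}H_k
 =\Big\{f\in C(T):\ \int_0^D\frac{\eta_f(t)^2}{t^{1+\alpha}}\dd t<\infty\Big\},
 \qquad0<\alpha<1 .
\]
For $T=[0,1]^d$ the right side is the Besov space $B^{\alpha/2}_{\infty,2}$. It is strictly
smaller than the H\"older space $C^{\alpha/2}$ that results from \eqref{eq.known}.

\subsection{Lipschitz kernels}

Let $\omega(t)=t$, which is the setting of \cite{FHT} up to scaling, and let
Assumption~\ref{ass.arc} hold. Put
$\mathcal D=\int_0^D\eta'(t)t^{-1/2}\dd t=\frac12\int_0^\infty\eta(t)t^{-3/2}\dd t$. By
\eqref{eq.QGamma} we have $\Qc=\Ec+\frac12\mathcal D^2$. Moreover,
$\eta(t)/\sqrt t\le\mathcal D$ implies $\Ec\le\mathcal D^2$. Thus
\begin{equation}\label{eq.Lip}
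 \Ec(\eta,\omega)=\frac12\int_0^\infty\Big(\frac{\eta(t)}{\sqrt t}\Big)^2\frac{\dd t}{t},
 \qquad
 \Qc(\eta,\omega)\asymp\Big(\int_0^\infty\frac{\eta(t)}{\sqrt t}\,\frac{\dd t}{t}\Big)^2 .
\end{equation}
For a modulus with $\eta(t)=\sqrt t\,(\log(1/t))^{-\beta}$ near $0$, there are three
regimes.
\begin{enumerate}
\item If $\beta\le\frac12$, no observable with $\eta_f=\eta$ lies in the RKHS of a
Lipschitz kernel.
\item If $\frac12<\beta\le1$, the observable of Proposition~\ref{prop.radial} lies in such
a space, and $f^\eta$ does not.
\item If $\beta>1$, every observable with modulus $\eta$ lies in such a space.
\end{enumerate}
In the second regime we may apply Proposition~\ref{prop.radial} to the least modulus of
$f^\eta$. This produces two observables with the same least modulus, exactly one of which
lies in the RKHS of a Lipschitz kernel.

\subsection{The standard deviation of a particle system}\label{sec.sd}

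Let $X=[0,1]$ and $\omega(t)=t$. The measure $(1-t)\delta_0+t\delta_1$ has distance $t$
from $\delta_0$ and standard deviation $\sqrt{t(1-t)}$. By \eqref{eq.nec} and
\eqref{eq.Lip}, the standard deviation does not lie in the RKHS of any Lipschitz kernel on
$\Pb(X)$. For finitely many particles the obstruction takes a quantitative form. Let
\[
 \sd_M(\vec x)=\Big(\frac1M\sum_{i=1}^M(x_i-\bar x)^2\Big)^{1/2},\qquad
 \bar x=\frac1M\sum_{i=1}^Mx_i,\qquad\eta_M(t)=\min\big(\sqrt M\,t,\sqrt t,1\big).
\]

\begin{proposition}
Let $M\ge2$ and $T=\Pb_M([0,1])$.
\begin{enumerate}
\item The function $\sd_M$ has modulus $\eta_M$, and
$\frac1{32}\log M\le N_\omega(\sd_M)^2\le\frac12+\frac14\log M$.
\item With absolute constants,
$\sup\{N_\omega(f_M):f_M:T\to\R\text{ has modulus }\eta_M\}\asymp\log M$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For sorted vectors $\vec x,\vec x'$, the distance of the empirical measures is
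$t=\frac1M\sum_i|x_i-x_i'|$. Hence
$|\sd_M(\vec x)-\sd_M(\vec x')|^2\le\frac1M\sum_i|x_i-x_i'|^2\le\min(t,Mt^2)$.

For the lower bound let $1/M\le t\le1/2$. Placing $\lfloor tM\rfloor$ particles at $1$ and
the others at $0$ shows that $\eta_{\sd_M}(t)^2\ge t/4$. By monotonicity,
$\eta_{\sd_M}(t)^2\ge1/8$ for $t\ge1/2$. So \eqref{eq.Epower} gives
$\Ec(\eta_{\sd_M},\omega)\ge\frac18(\log(M/2)+1)\ge\frac18\log M$, and \eqref{eq.nec}
applies.

For the upper bound let $\psi(y)=\int_0^y\max(s,M^{-1/2})\dd s$ and $u=\psi\circ\sd_M$,
which is a Lipschitz function on $[0,1]^M$. Outside the null set where $\sd_M=0$, we have
$\partial_i\sd_M=(x_i-\bar x)/(M\sd_M)$ and $|x_i-\bar x|\le\min(1,\sqrt M\sd_M)$.
Therefore $|\partial_iu|\le1/M$, and $u$ is $1$-Lipschitz for $\dkr$. Now \eqref{eq.brown}
with $F=\psi^{-1}$ and $\ell=\psi(1)$ yields
\[
 N_\omega(\sd_M)^2\le\frac12\int_0^1\frac{\dd y}{\psi'(y)}=\frac12+\frac14\log M .
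\]

2. Since $\int_0^\infty\eta_M(t)t^{-3/2}\dd t=4+\log M$, the upper bound follows from
Theorem~\ref{thm.suff} and \eqref{eq.Lip}.

For the lower bound, define $\Pi:\Pb([0,1])\to T$ by averaging the quantile function over
each interval $(\frac{i-1}M,\frac iM)$. By \eqref{eq.quantile}, $\Pi$ is $1$-Lipschitz.
Also $\dkr(\Pi\mu,\mu)\le1/M$, because $q_\mu$ is monotone with values in $[0,1]$. Take
$\eta=\eta_M$ and $\gamma=\chi=\mathrm{id}$ in Theorem~\ref{thm.lower}, and let $f_M$ be
the restriction of $f^\eta$ to $T$.

Suppose that $f_M\in H_M$ for some $k^{[M]}\in\Kc_\omega(T)$. The pullback $k$ of $k^{[M]}$
along $\Pi$ lies in $\Kc_\omega(\Pb([0,1]))$. The function $f=f_M\circ\Pi$ satisfies
$\|f\|_k\le\|f_M\|_M$ and $\|f-f^\eta\|_\infty\le\eta_M(1/M)=M^{-1/2}$. Let
$A=\{n\ge0:16^{-n}\ge24KM^{-1/2}\}$. For $n\in A$ we have $t_n=256^{-n}$, $L_n=16^n$ and
$b_n=\sigma_n=1$. Hence $A\subseteq S$ and $Q(A)=|A|^2$. For large $M$ we have
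$|A|\asymp\log M$, and \eqref{eq.robust} gives $\|f_M\|_M\ge c\log M$ with an absolute
constant $c>0$. The finitely many remaining values of $M$ are covered by part~1.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have determined the relation between the modulus of continuity of a mean field kernel
and that of the observables in its RKHS. The square root estimate of \cite{FHRST} improves
to an integral inequality with optimal constant, and nothing more can be said about the
modulus of an RKHS function. A second integral decides whether all observables with a given
modulus can be represented. The two conditions agree for H\"older kernels and differ for
Lipschitz kernels.

The lower bounds hold for every admissible kernel, so they cannot be avoided by kernel
design. The kernels in the upper bounds depend on the observable, so these are existence
results and do not provide a learning procedure. Theorem~\ref{thm.lower} uses an arc in the
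state space. We do not know whether it remains true for finite $X$, where $\Pb(X)$ is
finite-dimensional; the results of Sections~\ref{sec.nec} and~\ref{sec.suff} hold in that
case as well.

\begin{thebibliography}{99}\small
\bibitem{BS} N.~K. Bari and S.~B. Stechkin, \emph{Best approximations and differential
properties of two conjugate functions}, Trudy Moskov. Mat. Obshch., 5 (1956), pp.~483--522.
\bibitem{Card} P.~Cardaliaguet, \emph{Notes on mean field games}, lecture notes based on
lectures of P.-L. Lions, 2010.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer,
1993.
\bibitem{Fie} C.~Fiedler, \emph{Lipschitz and H\"older continuity in reproducing kernel
Hilbert spaces}, arXiv:2310.18078, 2023.
\bibitem{FHRST} C.~Fiedler, M.~Herty, M.~Rom, C.~Segala and S.~Trimpe, \emph{Reproducing
kernel Hilbert spaces in the mean field limit}, Kinet. Relat. Models, 16 (2023),
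pp.~850--870. Statement numbers refer to the arXiv version.
\bibitem{FHT} C.~Fiedler, M.~Herty and S.~Trimpe, \emph{On kernel-based statistical
learning in the mean field limit}, Advances in Neural Information Processing Systems, 36
(2023), arXiv:2310.18074.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed.,
Cambridge University Press, 1952.
\bibitem{Jan} S.~Janson, \emph{Minimal and maximal methods of interpolation}, J. Funct.
Anal., 44 (1981), pp.~50--73.
\bibitem{LP} J.-L. Lions and J.~Peetre, \emph{Sur une classe d'espaces d'interpolation},
Publ. Math. IH\'ES, 19 (1964), pp.~5--68.
\bibitem{McS} E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math.
Soc., 40 (1934), pp.~837--842.
\bibitem{Osk} K.~I. Oskolkov, \emph{Approximation properties of summable functions on sets
of full measure}, Mat. Sb., 103 (1977), pp.~563--589.
\bibitem{PR} V.~I. Paulsen and M.~Raghupathi, \emph{An Introduction to the Theory of
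Reproducing Kernel Hilbert Spaces}, Cambridge University Press, 2016.
\bibitem{SS} M.~Sch\"olpple and I.~Steinwart, \emph{Which spaces can be embedded in
reproducing kernel Hilbert spaces?}, arXiv:2312.14711.
\bibitem{SC} I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}, Springer,
2008.
\bibitem{Val} S.~S. Vallender, \emph{Calculation of the Wasserstein distance between
probability distributions on the line}, Theory Probab. Appl., 18 (1974), pp.~784--786.
\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press,
1959.
\end{thebibliography}

\end{document}
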